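# Optimal Selling Under Moment Conditions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller offers one good to a buyer with a non-negative valuation. She knows the first $N-1$ moments of the valuation and an upper bound on the $N$-th, where $N\ge 2$ and these data are interior to the set of attainable ones. Carrasco, Farinha Luz, Kos, Messner, Monteiro and Moreira proved that her game against Nature has an equilibrium, and that her maxmin mechanisms are exactly those whose transfer is the non-negative monotonic hull of a polynomial solving a finite-dimensional program. We give a short proof of both results. The lowest monopoly profit consistent with given moments is a convex function of those moments. A single test distribution shows that its supporting hyperplane at the seller's data is already an optimal polynomial. No equilibrium existence theorem, minimax theorem or topology on mechanisms is needed.

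*JEL Code*: C72, D44, D82.
*Keywords*: Robust mechanism design, Moment conditions, Equal-revenue distribution, Supporting hyperplane.

## 1 Introduction and related literature

A seller who has estimated a few moments of demand may wish to judge a mechanism by the revenue it guarantees across all distributions with those moments. Carrasco et al. (2018) solved this problem for any number $N\ge2$ of moment conditions, when the last condition is an upper bound and the data are interior. Every optimal transfer is the smallest non-negative, non-decreasing function above some polynomial of degree at most $N$. The coefficients of the polynomial maximize a linear objective subject to a resource constraint.

Most of their proof is spent on existence. They restrict the seller to bounded prices, put a topology on mechanisms, verify semicontinuity and payoff security, and apply the theorem of Reny (1999) on discontinuous games. With an equilibrium in hand, they obtain the polynomial from Nature's Lagrange multipliers and check its feasibility by Gronwall's inequality. The argument takes eleven lemmas.[1]

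We find the polynomial first and read the mechanism off it. Suppose that Nature chooses the distribution and the seller then posts her best price. The lowest profit Nature can impose is convex in the moments, so it has a supporting hyperplane at the seller's data. An affine function of the moments is the expectation of a polynomial. We thus obtain a polynomial whose expectation never exceeds monopoly profit.

The main step is that any such polynomial satisfies the resource constraint. Draw a valuation from an equal-revenue distribution, and move it down to a point where the polynomial is largest. This does not raise monopoly profit, and it turns the expectation of the polynomial into the integral that measures the use of the good. The polynomial therefore defines a feasible mechanism. That mechanism guarantees what the seller would earn by moving second, so it is optimal.

The same hyperplane lemma, applied to the revenue of an arbitrary optimal mechanism, shows that there are no other solutions. The whole proof rests on four short lemmas. Beyond elementary integration, it uses the envelope formula, the existence of a subgradient in $\mathbb R^N$ and, for Nature's strategy, Helly's selection theorem.

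[1] Their Lemmas 1, 2, 5–9 and A–D. Numbering refers to the version of November 7, 2017. The results reproved here are their Proposition 3, the main theorem, and their Proposition 2.

### Related literature

The closest work is Carrasco et al. (2018). We assume none of their results, but we keep three of their ideas. They place a polynomial below a given transfer and pass to its hull (their Lemma 2). They compare allocations by integrating transfers against $\theta^{-2}$ (their Lemmas C and D). They also observe that an inequality on the last moment makes Nature's set compact (their Lemma 7).

Chen, Hu and Wang (2024) use the minimax theorem to show, for convex ambiguity sets, that robust screening has the same value as the pricing problem in which Nature moves first. That pricing problem is our starting point, although we do not use their duality result. A minimax theorem could replace Reny's theorem in the original proof, but one would still have to show that the seller's supremum is attained. Here Lemma 3 delivers both attainment and the equality of values.

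For linear functionals, our Lemma 2 is the classical duality for moment problems; see Isii (1962) and Smith (1995). Carroll (2015) uses a separating hyperplane to improve on a given contract, and Suzdaltsev (2020) treats the guarantee of a given auction as a convex function of the means. Hart and Nisan (2017) note that monopoly profit is at most $a$ exactly when the valuation is stochastically dominated by the equal-revenue distribution of level $a$. The step we have not seen elsewhere is to take the hyperplane of monopoly profit itself and convert it into a mechanism by Lemma 3.

Related models with moment information include Che and Zhong (2021) on several goods, Wang, Liu and Zhang (2024) on regret, and van Eck, Kleer and van Leeuwaarden (2026) on finite menus.

## 2 Basic definitions

Fix $N\ge2$. Let $\mathcal D$ be the set of distributions on $[0,\infty)$ with finite $N$-th moment. For $m\in\mathbb R^N$, let

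$$\mathcal F(m)=\Big\{F\in\mathcal D \;\Big|\; \int\theta^i\,dF=m_i \text{ for } 1\le i<N,\ \text{ and } \int\theta^N dF\le m_N\Big\}.$$

The seller knows only that the distribution of the buyer's valuation $\theta$ lies in $\mathcal F=\mathcal F(k)$. We maintain the regularity condition of Carrasco et al. (2018).

**Assumption 1.** $\mathcal F(m)\neq\emptyset$ for all $m$ in a neighborhood of $k$ in $\mathbb R^N$.

In particular, $k_1>0$.[2]

A mechanism $M=(q,t)$ consists of a right-continuous allocation $q:[0,\infty)\to[0,1]$ and a transfer $t:[0,\infty)\to\mathbb R$ with $t(0)=0$, such that

$$\theta q(\theta)-t(\theta)\ge\max\{0,\ \theta q(\theta')-t(\theta')\}\quad\text{for all }\theta,\theta'\ge0.$$

Let $\mathcal M$ be the set of mechanisms. By the envelope characterization (Myerson, 1981), a pair $(q,t)$ is in $\mathcal M$ if and only if $q$ is non-decreasing, right-continuous and $[0,1]$-valued, and

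$$t(\theta)=\theta q(\theta)-\int_0^\theta q(\tau)\,d\tau=\int_{(0,\theta]}\tau\,dq(\tau). \tag{1}$$

Hence $t$ is non-decreasing and right-continuous, with $0\le t(\theta)\le\theta$.

Write $U(M,F)=\int t\,dF$ for expected revenue and $R(M)=\inf_{F\in\mathcal F}U(M,F)$ for the guarantee of $M$. The seller's problem is

$$\sup_{M\in\mathcal M}R(M). \tag{$\mathcal P_0$}$$

For $\lambda=(\lambda_0,\dots,\lambda_N)\in\mathbb R^{N+1}$, define a polynomial, its non-negative monotonic hull, and the associated allocation:

$$p_\lambda(\theta)=\sum_{i=0}^N\lambda_i\theta^i,\qquad T^\lambda(\theta)=\max\Big\{0,\max_{0\le\tau\le\theta}p_\lambda(\tau)\Big\},\qquad q^\lambda(\theta)=\int_0^\theta\frac{\dot T^\lambda(\tau)}{\tau}\,d\tau .$$

The hull is non-decreasing and locally Lipschitz, so $q^\lambda$ is well defined with values in $[0,\infty]$. Put $M^\lambda=(q^\lambda,T^\lambda)$, and abbreviate $\lambda\cdot m=\lambda_0+\sum_{i=1}^N\lambda_im_i$. The finite-dimensional problem is

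$$\max_{\lambda\in\mathbb R^{N+1}}\ \lambda\cdot k\quad\text{subject to}\quad\lambda_0\le0\ \text{ and }\ q^\lambda(\theta)\le1\text{ for all }\theta\ge0. \tag{$\mathcal P$}$$

Call $\lambda$ *feasible* if it satisfies these constraints.[3]

We compare both problems with a benchmark. Monopoly profit under $F\in\mathcal D$, and its lowest value on $\mathcal F$, are

$$\Pi(F)=\sup_{\tau>0}\tau\big(1-F(\tau-)\big),\qquad V=\inf_{F\in\mathcal F}\Pi(F).$$

By Markov's inequality, $\Pi(F)$ is at most the mean of $F$, so it is finite. Finally, for a measurable function $t\ge0$, let

$$c(t)=\int_0^\infty\frac{t(\theta)}{\theta^2}\,d\theta .$$

The first lemma says that $c(t)$ is the amount of the good needed to collect the transfer $t$.

**Lemma 1.** *(Resource constraint)*

**(i)** *If $M=(q,t)\in\mathcal M$, then $c(t)=q(\infty)-q(0)\le1$, and $U(M,F)\le c(t)\,\Pi(F)$ for all $F\in\mathcal D$. Hence $R(M)\le c(t)V\le V$.*

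**(ii)** *A vector $\lambda$ is feasible if and only if $c(T^\lambda)\le1$. In that case $M^\lambda\in\mathcal M$, $\lambda_N\le0$ and $\lambda\cdot k\le R(M^\lambda)$.*

The results stated in the main text are proved in Appendix B.

[2] Carrasco et al. take the neighborhood within $\mathbb R^N_+$. This is the same condition when $k_1>0$, which their Lemma 1 requires. If $k_1=0$, the valuation is zero and every mechanism is optimal.

[3] The condition $\lambda_0\le0$ says that $T^\lambda(0)=0$. It is implicit in the original display of $(\mathcal P)$ and explicit in the original proof (Lemma A). Without it, positive constant polynomials would make $(\mathcal P)$ unbounded.

## 3 Existence of an equilibrium

By Lemma 1, neither problem has value above $V$. To solve both, it is enough to find a feasible $\lambda$ with $\lambda\cdot k=V$. A supporting hyperplane supplies the candidate.

**Lemma 2.** *(Supporting polynomial) Let Assumption 1 hold, and let $\Phi:\mathcal D\to[0,\infty)$ be convex with respect to mixtures. Then there is $\lambda\in\mathbb R^{N+1}$ such that*

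$$\lambda\cdot k=\inf_{F\in\mathcal F}\Phi(F)\qquad\text{and}\qquad\int p_\lambda\,dF\le\Phi(F)\ \text{ for all }F\in\mathcal D.$$

We apply this with $\Phi=\Pi$. The inequality holds for distributions with any moments, so we are free to test it on a distribution built from the polynomial itself.

**Lemma 3.** *(Equal-revenue test) If $\int p_\lambda\,dF\le\Pi(F)$ for all $F\in\mathcal D$, then $c(T^\lambda)\le1$.*

The two features of the resource constraint dictate the test. The weight $\theta^{-2}$ is, up to scale, the density of an equal-revenue distribution. The running maximum in $T^\lambda$ is what results from lowering each valuation to a maximizer of $p_\lambda$ below it.

These lemmas give the seller's strategy. Nature's strategy is any minimizer of $\Pi$ on $\mathcal F$, and Lemma 4 in Appendix A provides one.

**Proposition 1.** *Let $N\ge2$ and let Assumption 1 hold. Problems $(\mathcal P_0)$ and $(\mathcal P)$ both have solutions, and both have value $V>0$. Moreover, the zero-sum game between the seller and Nature has a Nash equilibrium: there is $F^*\in\mathcal F$ such that every solution $M^*$ of $(\mathcal P_0)$ satisfies*

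$$U(M,F^*)\le U(M^*,F^*)=V\le U(M^*,F)\quad\text{for all }M\in\mathcal M,\ F\in\mathcal F.$$

## 4 Characterization of the optimal mechanisms

We now come to the main theorem of Carrasco et al. (2018).

**Proposition 2.** *Let $N\ge2$ and let Assumption 1 hold. A mechanism $(q,t)\in\mathcal M$ solves $(\mathcal P_0)$ if and only if there is a solution $\lambda$ of $(\mathcal P)$ such that*

$$t(\theta)=T^\lambda(\theta)\quad\text{and}\quad q(\theta)=q^\lambda(\theta)\qquad\text{for all }\theta\ge0.$$

*Its revenue guarantee is then $\lambda\cdot k$.*

Sufficiency follows at once from Lemma 1 and Proposition 1. For necessity, we apply Lemma 2 to the revenue of the given mechanism. This yields a hull that lies below $t$ and has the same guarantee. By Lemma 1, guaranteeing $V$ takes the whole unit of the good. None is left to collect any excess of $t$ over the hull, so the two coincide.

## 5 Discussion

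### 5.1 Bounded prices

Carrasco et al. (2018) state their theorem for mechanisms with $q(B)=1$. Their bound $B$ is chosen so that $\sup_{\tau\ge B,\,F\in\mathcal F}\tau(1-F(\tau))$ is less than the guarantee of some posted price, and hence less than $V$. Proposition 2 needs no such restriction, and the bound can be recovered afterwards.

**Proposition 3.** *Let $N\ge2$, let Assumption 1 hold, and let $(q,t)$ solve $(\mathcal P_0)$. Then $q$ is the distribution function of a random price in $[V,(k_N/V)^{1/(N-1)}]$. Moreover, $q(B)=1$ whenever $B>0$ and $\sup_{\tau\ge B,\,F\in\mathcal F}\tau(1-F(\tau))<V$.*

### 5.2 Coefficients as marginal values

Let $V(m)=\inf_{F\in\mathcal F(m)}\Pi(F)$, with $\inf\emptyset=\infty$, so that $V=V(k)$. The proof identifies the optimal coefficients with the marginal values of the moments.

**Proposition 4.** *Let $N\ge2$ and let Assumption 1 hold. A vector $\lambda$ solves $(\mathcal P)$ if and only if $\lambda\cdot m\le V(m)$ for all $m\in\mathbb R^N$, with equality at $m=k$. Hence the optimal mechanism is unique whenever $V(\cdot)$ is differentiable at $k$. This is the case for Lebesgue-almost every $k$ satisfying Assumption 1.*

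## 6 Conclusion

In the original proof, Lagrange multipliers describe an optimal mechanism whose existence has been established by other means. We have shown that a multiplier argument can also produce the mechanism. Applied to monopoly profit, it gives a polynomial that passes the equal-revenue test and is therefore feasible and optimal. Applied to the revenue of any optimal mechanism, it shows that this mechanism has the same form.

## Appendix A

### Nature's strategy

We use Helly's theorem in the following form: a tight sequence of distribution functions has a subsequence that converges to a distribution function at every continuity point of the limit (Billingsley, 1995, Theorem 25.10).

**Lemma 4.** *(Least profitable distribution) If $N\ge2$ and Assumption 1 holds, there is $F^*\in\mathcal F$ with $\Pi(F^*)=V$, and $V>0$.*

*Proof.* Take $F_n\in\mathcal F$ with $\Pi(F_n)\to V$. Markov's inequality gives

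$$1-F_n(\theta)\le\min\{1,k_N\theta^{-N}\}.$$

The sequence is therefore tight, and we may assume that it converges to a distribution $F^*$ on $[0,\infty)$ at all continuity points of $F^*$. Pass to the limit in

$$\int\theta^i\,dF_n=\int_0^\infty i\theta^{i-1}\big(1-F_n(\theta)\big)\,d\theta,$$

using dominated convergence for $1\le i<N$ and Fatou's lemma for $i=N$. This shows that $F^*\in\mathcal F$.

At each continuity point $\tau>0$ we have $\tau(1-F^*(\tau))\le\lim_n\Pi(F_n)=V$. Taking limits from the left gives $\Pi(F^*)\le V$, and hence equality. Since $F^*$ has mean $k_1>0$, some positive price sells with positive probability. Thus $V>0$. □

## Appendix B - proofs

**Proof of Lemma 1.** (i) Substitute (1) and exchange the order of integration, all integrands being non-negative:

$$c(t)=\int_{(0,\infty)}\tau\Big(\int_\tau^\infty\frac{d\theta}{\theta^2}\Big)dq(\tau)=q(\infty)-q(0),$$

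$$U(M,F)=\int_{(0,\infty)}\tau\big(1-F(\tau-)\big)\,dq(\tau)\le c(t)\,\Pi(F). \tag{2}$$

Taking the infimum over $F\in\mathcal F$ gives $R(M)\le c(t)V$.

(ii) If $\lambda_0>0$, then $\lambda$ is infeasible and $c(T^\lambda)=\infty$. If $\lambda_0\le0$, then $T^\lambda(\theta)=\int_0^\theta\dot T^\lambda(\tau)\,d\tau$, and the same exchange gives $c(T^\lambda)=q^\lambda(\infty)$. This proves the equivalence.

Let $\lambda$ be feasible. Then $q^\lambda$ is continuous, non-decreasing and $[0,1]$-valued, and $M^\lambda$ satisfies (1). So $M^\lambda\in\mathcal M$. Since $p_\lambda(\theta)\le T^\lambda(\theta)\le\theta$ and $N\ge2$, we have $\lambda_N\le0$. Therefore $\lambda\cdot k\le\int p_\lambda\,dF\le U(M^\lambda,F)$ for every $F\in\mathcal F$. □

**Proof of Lemma 2.** Let $v(m)=\inf_{F\in\mathcal F(m)}\Phi(F)\in[0,\infty]$. This function is convex, because $\Phi$ is convex and the moment conditions are linear in $(F,m)$. By Assumption 1 it is finite near $k$.

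A convex function from $\mathbb R^N$ to $[0,\infty]$ that is finite near a point has an affine minorant touching it there (Rockafellar, 1970, Theorem 23.4). So there is $\lambda$ with $\lambda\cdot m\le v(m)$ for all $m$ and $\lambda\cdot k=v(k)$. If $F\in\mathcal D$ has moment vector $m$, then $F\in\mathcal F(m)$, and

$$\int p_\lambda\,dF=\lambda\cdot m\le v(m)\le\Phi(F).\qquad\square$$

**Proof of Lemma 3.** Fix $0<a<b$ with $T^\lambda(a)>0$. (If there is no such $a$, then $c(T^\lambda)=0$.) Let $X$ have density $a/\theta^2$ on $[a,\infty)$, and let

$$Y=\text{the smallest maximizer of }p_\lambda\text{ on }[0,\min\{X,b\}].$$

Then $Y$ is a bounded, non-decreasing function of $X$, so it is a random variable with a distribution $F\in\mathcal D$.

Since $Y\le X$, we have $\tau\Pr(Y\ge\tau)\le\tau\Pr(X\ge\tau)\le a$ for all $\tau>0$. Thus $\Pi(F)\le a$. Since $T^\lambda$ is positive on $[a,b]$, we also have $p_\lambda(Y)=T^\lambda(\min\{X,b\})$. Hence

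$$a\int_a^b\frac{T^\lambda(\theta)}{\theta^2}\,d\theta\ \le\ E\big[T^\lambda(\min\{X,b\})\big]\ =\ \int p_\lambda\,dF\ \le\ \Pi(F)\ \le\ a .$$

Divide by $a$. Letting $b\to\infty$ and $a\downarrow\inf\{\theta\mid T^\lambda(\theta)>0\}$ gives $c(T^\lambda)\le1$. □

**Proof of Proposition 1.** The functional $\Pi$ is a supremum of linear functionals, so it is convex. Let $\lambda$ be given by Lemma 2 with $\Phi=\Pi$. Then $\lambda\cdot k=V$. By Lemmas 3 and 1(ii), $\lambda$ is feasible and $R(M^\lambda)\ge V$. By Lemma 1, neither problem has value above $V$. So $\lambda$ solves $(\mathcal P)$, $M^\lambda$ solves $(\mathcal P_0)$, and both values equal $V$.

Lemma 4 gives $V>0$ and $F^*\in\mathcal F$ with $\Pi(F^*)=V$. If $M^*$ solves $(\mathcal P_0)$, then

$$U(M,F^*)\le\Pi(F^*)=V\le U(M^*,F)\quad\text{for all }M\in\mathcal M,\ F\in\mathcal F.$$

Taking $M=M^*$ and $F=F^*$ shows that $U(M^*,F^*)=V$. □

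**Proof of Proposition 2.** If $\lambda$ solves $(\mathcal P)$, then $V=\lambda\cdot k\le R(M^\lambda)\le V$ by Proposition 1 and Lemma 1. So $M^\lambda$ solves $(\mathcal P_0)$ and has guarantee $\lambda\cdot k$.

Conversely, let $M=(q,t)$ solve $(\mathcal P_0)$. Let $\lambda$ be given by Lemma 2 with $\Phi=U(M,\cdot)$, which is linear, non-negative and finite on $\mathcal D$. Then $\lambda\cdot k=R(M)=V$. Taking $F$ to be a point mass gives $p_\lambda\le t$. Since $t$ is non-negative and non-decreasing, $T^\lambda\le t$. Therefore $c(T^\lambda)\le c(t)\le1$, so $\lambda$ is feasible and solves $(\mathcal P)$. By Lemma 1,

$$V=\lambda\cdot k\ \le\ R(M^\lambda)\ \le\ c(T^\lambda)\,V\ \le\ c(t)\,V\ \le\ V .$$

As $V>0$, this forces $c(T^\lambda)=c(t)=1$. Together with $T^\lambda\le t$, it gives $t=T^\lambda$ almost everywhere, and hence everywhere by right-continuity.

Finally, $q(\infty)-q(0)=c(t)=1$ implies $q(0)=0$. By (1), $dq(\tau)=dt(\tau)/\tau$ on $(0,\infty)$. Hence $q=q^\lambda$. □

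**Proof of Proposition 3.** By the preceding proof, $dq$ is a probability measure on $(0,\infty)$. Let $F^*$ be as in Lemma 4. By (2) and Proposition 1, the function $\tau(1-F^*(\tau-))$ has $dq$-average $V$. It never exceeds $V$, so

$$\tau\big(1-F^*(\tau-)\big)=V\quad\text{for }dq\text{-almost every }\tau.$$

By Markov's inequality, any such $\tau$ satisfies $V\le\min\{\tau,k_N\tau^{1-N}\}$, which is the first claim. For the second, if $\tau>B$ then $\tau(1-F^*(\tau-))\le\sup_{s\ge B}s(1-F^*(s))<V$. So $dq$ puts no mass above $B$. □

**Proof of Proposition 4.** Suppose that $\lambda\cdot m\le V(m)$ for all $m$, with equality at $k$. As in the proof of Lemma 2, $\int p_\lambda\,dF\le\Pi(F)$ for all $F\in\mathcal D$. By Lemmas 3 and 1(ii), $\lambda$ is feasible. It attains $V$, so it solves $(\mathcal P)$.

Conversely, let $\lambda$ solve $(\mathcal P)$. Then $\lambda\cdot k=V(k)$. For any $m$ and any $F\in\mathcal F(m)$, Lemma 1 gives

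$$\lambda\cdot m\le\int p_\lambda\,dF\le U(M^\lambda,F)\le\Pi(F),$$

where the first inequality uses $\lambda_N\le0$. Thus $\lambda\cdot m\le V(m)$.

The vectors satisfying Assumption 1 form the interior of the set where the convex function $V(\cdot)$ is finite. On that interior it is differentiable almost everywhere, and at a point of differentiability it has exactly one touching affine minorant (Rockafellar, 1970, Theorems 25.5 and 25.1). Uniqueness of the mechanism now follows from Proposition 2. □

## References

Billingsley, P. (1995): *Probability and Measure*, Wiley, 3rd ed.

Carrasco, V., V. Farinha Luz, N. Kos, M. Messner, P. Monteiro, and H. Moreira (2018): "Optimal selling mechanisms under moment conditions," *Journal of Economic Theory*, 177, 245–279.

Carroll, G. (2015): "Robustness and linear contracts," *American Economic Review*, 105, 536–563.

Che, Y.-K. and W. Zhong (2021): "Robustly optimal mechanisms for selling multiple goods," arXiv:2105.02828.

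Chen, Z., Z. Hu, and R. Wang (2024): "Screening with limited information: a dual perspective," *Operations Research*, 72, 1487–1504.

Hart, S. and N. Nisan (2017): "Approximate revenue maximization with multiple items," *Journal of Economic Theory*, 172, 313–347.

Isii, K. (1962): "On sharpness of Tchebycheff-type inequalities," *Annals of the Institute of Statistical Mathematics*, 14, 185–197.

Myerson, R. B. (1981): "Optimal auction design," *Mathematics of Operations Research*, 6, 58–73.

Reny, P. J. (1999): "On the existence of pure and mixed strategy Nash equilibria in discontinuous games," *Econometrica*, 67, 1029–1056.

Rockafellar, R. T. (1970): *Convex Analysis*, Princeton University Press.

Smith, J. E. (1995): "Generalized Chebychev inequalities: theory and applications in decision analysis," *Operations Research*, 43, 807–825.

Suzdaltsev, A. (2020): "An optimal distributionally robust auction," arXiv:2006.05192.

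van Eck, T. S. G., P. Kleer, and J. S. H. van Leeuwaarden (2026): "Mean-variance finite-menu pricing," arXiv:2611.36348.

Wang, S., S. Liu, and J. Zhang (2024): "Minimax regret robust screening with moment information," *Manufacturing & Service Operations Management*, doi:10.1287/msom.2023.0072.
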